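\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\cP}{\mathcal P}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cn}{\mathrm{cn}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{\bf With Channel Normalization, Deep Linear Convolutional Networks Learn a Generic Filter from a Long White Signal in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Channel normalization helps when a convolutional network is fitted to a single example. Dai and Heckel proved that a deep single-channel linear convolutional network without normalization needs exponentially many gradient steps, but they gave no convergence guarantee for the normalized network. In this paper, we give such a guarantee. We consider a one-dimensional white input whose length is a large enough polynomial in the depth, and a target obtained from it with a fixed generic filter. The kernel size is odd and at least a constant that depends only on this filter. We show that gradient descent with exponentially small random perturbations, started from Gaussian filters and zero output gain, reaches training error $\epsilon$ with high probability in a number of steps polynomial in the depth and in $1/\epsilon$. Without normalization, the same algorithm on the same data needs exponentially many steps. The proof rests on a global property of the normalized loss: unless the error or the output gain is small, the loss has a gradient or a negative curvature of inverse polynomial size.
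\end{abstract}

\section{Introduction}

Normalization layers such as batch normalization~\cite{IS15} are a standard remedy for vanishing and exploding gradients. Channel normalization, also called instance normalization~\cite{UVL16}, standardizes each channel over its pixels. It is used in the deep image prior~\cite{UVL18} and the deep decoder~\cite{HH19}, which fit a convolutional network with a fixed random input to one signal.

Dai and Heckel~\cite{DH19} found experimentally that channel normalization decides whether gradient descent succeeds on such problems, even if the network is linear and has one channel. For this model they proved, building on Shamir~\cite{Sha19}, that training without normalization takes time exponential in the depth. For the normalized network they computed the gradient and studied it numerically. This leaves open whether normalization removes the exponential dependence on the depth.

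Existing theory does not answer this question. Convergence results for normalized networks cover shallow models~\cite{KDL19} or convergence to stationary points~\cite{ALL19}. The results for very deep normalized networks in~\cite{YPR19,DKB20,MJO24} describe the network at initialization. Fully connected linear networks can be trained efficiently from identity, balanced, or orthogonal initializations, under further conditions~\cite{BHL18,ACGH19,HXP20}. With Gaussian initialization, the guarantee of Du and Hu~\cite{DuH19} requires a width that grows linearly with the depth, and nearly linear growth is necessary~\cite{HXP20}. For linear convolutional networks, Kohn et al.~\cite{KMMT22} identified filters with polynomials, traced non-optimal critical points to repeated roots, and showed that non-global local minima can occur. Diederen et al.~\cite{DRT26} proved that gradient flow converges to a critical point.

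In this paper, we prove that the normalized network of~\cite{DH19} can be trained to arbitrarily small error in time polynomial in the depth, from Gaussian filters. We assume a long white input, a target generated by a fixed generic filter, and a kernel size that is a large enough constant. The output gain starts at zero, and the algorithm is gradient descent with a constant stepsize and exponentially small perturbations. The same algorithm needs exponential time without normalization. To our knowledge, no earlier polynomial-time guarantee for deep linear networks with i.i.d.\ Gaussian weights allows layers whose size is independent of the depth.

The difficulty is that normalization corrects the scale of the output and nothing else. At initialization, the normalized network passes one narrow frequency band and suppresses all other frequencies by a superpolynomial factor. We therefore do not linearize around the initialization. We control the loss globally, through the roots of the filters.

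\section{Channel normalization}
\label{sec:model}

As in the theoretical part of~\cite{DH19}, we fix the scale and shift parameters to one and zero and omit the stabilizing constant. Channel normalization of $u\in\mathbb R^n$ is then
\[
\cn(u)=\frac{u-\mathrm{mean}(u)}{\sqrt{\mathrm{var}(u)}} .
\]
We identify a filter with a real Laurent polynomial $A(z)=\sum_j A_jz^j$. It acts by circular convolution, $A*x=\sum_jA_jS^jx$, where $S$ is the cyclic shift. Let $\cP_k$ be the space of filters supported on $|j|\le k$, with the Euclidean inner product of the coefficients.

The network has $d$ layers with filters $w_1,\dots,w_d\in\cP_q$, so the kernel size is $p=2q+1\ge3$, and a scalar output gain $c$. Write $\theta=(w_1,\dots,w_d,c)$ and $P=w_1\cdots w_d$. For a centered input $x$, the outputs without and with normalization are
\[
f(\theta)=c\,P*x,\qquad
f_N(\theta)=c\,\cn\big(w_d*\cdots\cn(w_1*x)\big)=c\,\frac{P*x}{\sqrt{\mathrm{var}(P*x)}} .
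\]
We fit a single example $(x,y)$ with the losses $L=\frac1{2n}\norm{y-f}^2$ and $L_N=\frac1{2n}\norm{y-f_N}^2$.

\medskip\noindent\textbf{Data:}
Let $\Sigma$ be the matrix with entries $\Sigma_{ij}=\frac1n\ip{S^ix}{S^jx}$ for $|i|,|j|\le qd$. We call $x$ \emph{$\xi$-white} if it is centered and $\norm{\Sigma-I}\le\xi$. Suppose that $x$ is obtained by centering $n>4qd$ i.i.d.\ variables with unit variance and bounded fourth moment. Each entry of $\Sigma-I$ then has second moment $O(1/n)$, so $x$ is $\xi$-white with probability $1-O(p^2d^2/(n\xi^2))$. Noise of polynomial length is therefore $d^{-C}$-white with high probability.

\begin{assumption}
\label{ass:T}
The target is $y=T*x$ for a fixed filter $T$ with $\norm T=1$. The nonzero roots of $T$ are simple, and none of them lies on the unit circle.
\end{assumption}

The condition on the roots holds for almost every unit-norm filter of any given length.

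\medskip\noindent\textbf{Algorithm:}
We run perturbed gradient descent,
\begin{equation}
\label{eq:gd}
\theta_{k+1}=\theta_k-\eta\nabla L_N(\theta_k)+\zeta_k,
\end{equation}
where the $\zeta_k$ are independent and uniform in the ball of radius $\tau$. For the network without normalization, $L$ replaces $L_N$.

\section{The effect of channel normalization at initialization}

We first describe the normalized end-to-end filter $P/\norm P$ before training.

\begin{proposition}
\label{prop:init}
Fix $T$ as in Assumption~\ref{ass:T}, an odd $p\ge3$, and $\delta>0$. Let the filter entries be i.i.d.\ centered Gaussians. There is a constant $C$ such that, for all large $d$, the following statements hold with probability at least $1-\delta$.
\begin{enumerate}
\item[i)] All but a fraction $d^{-\log d}$ of the energy $\int|P(e^{i\omega})|^2d\omega$ lies in two intervals of length $2(\log d)^{3/2}/\sqrt d$.
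\item[ii)] $|\ip TP|\ge d^{-C}\norm P$.
\end{enumerate}
\end{proposition}

By part i, the network initially blocks almost the entire spectrum of the target. It does not help that a single layer could represent $T$, since the other layers block these frequencies as well. By part ii, the correlation with the target is nevertheless only polynomially small. We will see that this suffices for training.

\section{Theoretical analysis}

We begin with the network without normalization. The lower bound of~\cite{DH19} is stated for very small initial weights and a target much larger than the input. The following version covers our setting, and its proof follows the approach of~\cite{Sha19,DH19}.

\begin{theorem}
\label{thm:lower}
Fix $T$ as in Assumption~\ref{ass:T} and an odd $p\ge3$. Let $d$ be large and let $x$ be $\frac12$-white. Draw the filter entries i.i.d.\ from $\mathcal N(0,\sigma^2)$ with $\sigma^2\le1/p$, and start from $|c|\le1$. Run perturbed gradient descent on $L$ with $\eta\le1$ and $\tau\le e^{-d}$. With probability at least $1-0.95^d$, we have $L(\theta_k)\ge1/5$ for all $k\le1.04^d$.
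\end{theorem}

Our main result is that channel normalization makes the number of steps polynomial.

\begin{theorem}
\label{thm:main}
Let $T$ satisfy Assumption~\ref{ass:T}. There is a $p_0$, depending only on $T$, such that for every odd $p\ge p_0$ and every $\delta>0$ there are constants $C_1,C_2,d_0$ with the following property.

Let $d\ge d_0$, let $x$ be $d^{-C_2}$-white, and let $\epsilon\in(0,1)$. Draw the filter entries i.i.d.\ from $\mathcal N(0,1/p)$, and start from $c=0$. Run~\eqref{eq:gd} with $\eta=d^{-C_1}$ and $\tau=e^{-d/\epsilon}$. Then, with probability at least $1-\delta$,
\[
L_N(\theta_k)\le\epsilon\qquad\text{for } k=\big\lceil (d/\epsilon)^{C_2}\big\rceil .
\]
\end{theorem}

The data, initialization, stepsize, and perturbation in Theorem~\ref{thm:main} satisfy the hypotheses of Theorem~\ref{thm:lower}. The exponential gap is therefore due to normalization alone. All layers are trained with the same stepsize. The kernel size depends on neither $d$ nor $\epsilon$, and the length of the signal does not depend on $\epsilon$.

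Theorem~\ref{thm:main} follows from Proposition~\ref{prop:init} and a deterministic statement about the loss. Let
\[
\Omega=\{\theta:\ |c|\le3,\ d^{-2}\le\norm{w_i}\le d^2\text{ for all }i\}.
\]
This set places no restriction on the directions of the filters.

\begin{theorem}
\label{thm:landscape}
Let $T$ satisfy Assumption~\ref{ass:T}. There is a $p_0$, depending only on $T$, such that for every odd $p\ge p_0$ and every $\kappa>0$ there is a constant $C$ with the following property. For all $d\ge2$, all $d^{-C}$-white inputs, and all $\theta\in\Omega$:
\begin{enumerate}
\item[i)] The first three derivatives of $L_N$ at $\theta$ have norm at most $d^C$.
\item[ii)] If $|c|\ge d^{-\kappa}$, then
\[
L_N(\theta)\le d^C\,\gamma(\theta)^{1/C},\qquad\text{where }
\gamma(\theta)=\max\big\{\norm{\nabla L_N(\theta)},\,-\lambda_{\min}(\nabla^2L_N(\theta))\big\}.
\]
\end{enumerate}
\end{theorem}

Thus the gradients on $\Omega$ are never exponentially large. As long as the gain and the error are not small, the gradient can be exponentially small only where the loss has negative curvature of inverse polynomial size. In particular, every local minimum in the interior of $\Omega$ with $|c|\ge d^{-\kappa}$ has zero error.

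The proofs are in the appendix. The main idea for part ii is to multiply the $j$-th coefficient of the end-to-end filter by $e^{-sj^2}$ for a small $s>0$. This is the heat flow on the frequency response, and it widens a narrow pass band. A given change of the end-to-end filter may require an exponentially larger change of the weights, or may be impossible. Under the heat flow, however, the roots interact only in pairs, and nearby real roots repel each other. (That this multiplier preserves real-rootedness is classical; see~\cite{PS14}.) As a result, the gradient and the Hessian detect, with only a polynomial loss, whether the heat flow decreases the error. We deduce that the frequency response is smooth at every approximate second-order stationary point. First-order stationarity, on the other hand, forces a nonzero residual to oscillate at a rate that grows with $p$. For large $p$, the two conditions together imply that the residual is close to zero.

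\medskip\noindent\textbf{Limitations:}
Our results concern the linear, one-dimensional model of~\cite{DH19}. They do not cover ReLU generators, images, or arbitrary targets in the range of the network. The exponents may depend on $T$, $p$, and $\delta$, and we have not optimized them. The perturbation is used only to leave saddle points, and we do not know whether the polynomial bound holds without it.

\begin{thebibliography}{KMMT22}
\small
\bibitem[ACGH19]{ACGH19} S. Arora, N. Cohen, N. Golowich, and W. Hu. A convergence analysis of gradient descent for deep linear neural networks. \emph{ICLR}, 2019.
\bibitem[ALL19]{ALL19} S. Arora, Z. Li, and K. Lyu. Theoretical analysis of auto rate-tuning by batch normalization. \emph{ICLR}, 2019.
\bibitem[BHL18]{BHL18} P. Bartlett, D. Helmbold, and P. Long. Gradient descent with identity initialization efficiently learns positive definite linear transformations by deep residual networks. \emph{ICML}, 2018.
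\bibitem[Car60]{Car60} L. Carleson. A representation formula for the Dirichlet integral. \emph{Math. Z.} 73, 1960.
\bibitem[DH19]{DH19} Z. Dai and R. Heckel. Channel normalization in convolutional neural networks avoids vanishing gradients. arXiv:1907.09539, 2019.
\bibitem[Dan+20]{DKB20} H. Daneshmand, J. Kohler, F. Bach, T. Hofmann, and A. Lucchi. Batch normalization provably avoids rank collapse for randomly initialised deep networks. \emph{NeurIPS}, 2020.
\bibitem[DRT26]{DRT26} J.-M. Diederen, H. Rauhut, and U. Terstiege. Convergence of gradient flow for learning convolutional neural networks. arXiv:2601.08547, 2026.
\bibitem[DuH19]{DuH19} S. Du and W. Hu. Width provably matters in optimization for deep linear neural networks. \emph{ICML}, 2019.
\bibitem[HH19]{HH19} R. Heckel and P. Hand. Deep decoder: Concise image representations from untrained non-convolutional networks. \emph{ICLR}, 2019.
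\bibitem[HXP20]{HXP20} W. Hu, L. Xiao, and J. Pennington. Provable benefit of orthogonal initialization in optimizing deep linear networks. \emph{ICLR}, 2020.
\bibitem[IS15]{IS15} S. Ioffe and C. Szegedy. Batch normalization: Accelerating deep network training by reducing internal covariate shift. \emph{ICML}, 2015.
\bibitem[Jin+21]{JNG21} C. Jin, P. Netrapalli, R. Ge, S. Kakade, and M. Jordan. On nonconvex optimization for machine learning: Gradients, stochasticity, and saddle points. \emph{J. ACM} 68, 2021.
\bibitem[Koh+19]{KDL19} J. Kohler, H. Daneshmand, A. Lucchi, T. Hofmann, M. Zhou, and K. Neymeyr. Exponential convergence rates for batch normalization. \emph{AISTATS}, 2019.
\bibitem[KMMT22]{KMMT22} K. Kohn, T. Merkh, G. Mont\'ufar, and M. Trager. Geometry of linear convolutional networks. \emph{SIAM J. Appl. Algebra Geom.} 6, 2022.
\bibitem[Met+24]{MJO24} A. Meterez, A. Joudaki, F. Orabona, A. Immer, G. R\"atsch, and H. Daneshmand. Towards training without depth limits: Batch normalization without gradient explosion. \emph{ICLR}, 2024.
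\bibitem[PS14]{PS14} G. P\'olya and I. Schur. \"Uber zwei Arten von Faktorenfolgen in der Theorie der algebraischen Gleichungen. \emph{J. Reine Angew. Math.} 144, 1914.
\bibitem[Sha19]{Sha19} O. Shamir. Exponential convergence time of gradient descent for one-dimensional deep linear neural networks. \emph{COLT}, 2019.
\bibitem[UVL16]{UVL16} D. Ulyanov, A. Vedaldi, and V. Lempitsky. Instance normalization: The missing ingredient for fast stylization. arXiv:1607.08022, 2016.
\bibitem[UVL18]{UVL18} D. Ulyanov, A. Vedaldi, and V. Lempitsky. Deep image prior. \emph{CVPR}, 2018.
\bibitem[Yan+19]{YPR19} G. Yang, J. Pennington, V. Rao, J. Sohl-Dickstein, and S. Schoenholz. A mean field theory of batch normalization. \emph{ICLR}, 2019.
\end{thebibliography}

\newpage
\appendix
\section*{Appendix}

\section{Linear single-channel networks as polynomials}

Throughout, $K$ denotes a constant that depends only on $T$. The constant $C$ may also depend on $p$, $\kappa$, and $\delta$, but not on $d$ or $\epsilon$. Both may change from line to line. We set $D=2qd$.

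An integral without limits is an average over the unit circle, so that $\ip AB=\int\bar AB$. We write $\norm A_\infty$ for the maximum of $|A|$ on the circle. The operator $\partial=z\,\frac{d}{dz}$ multiplies the $j$-th coefficient by $j$. It is self-adjoint and obeys the product rule. Let $\norm A_*=\norm A+\norm{\partial A}$. We use the standard Sobolev inequalities
\begin{equation}
\label{eq:sobolev}
\norm A_\infty^2\le K\norm A\norm A_*,\qquad \norm{AB}_*\le K\norm A_*\norm B_* .
\end{equation}
If the exponents of $A$ lie in $[-qd,qd]$, then $\norm A_\infty\le\sqrt{D+1}\norm A$ and $\norm A_*\le D\norm A$.

In terms of filters, the normalized loss is
\begin{equation}
\label{eq:loss}
L_N=\tfrac12\ip{T-G}{\Sigma(T-G)}=L_0-c\,\varphi(P)+\tfrac12c^2,
\end{equation}
where
\[
G=\frac{cP}{\ip P{\Sigma P}^{1/2}},\qquad
\varphi(P)=\frac{\ip T{\Sigma P}}{\ip P{\Sigma P}^{1/2}},\qquad
L_0=\tfrac12\ip T{\Sigma T}.
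\]
We always have $\xi\le1/2$. Hence $L_0\le3/4$, $|\varphi|\le2$, and $|c|/2\le\norm G\le2|c|$.

\begin{lemma}
\label{lem:division}
Let $B$ be a complex Laurent polynomial with exponents in $[-qd,qd]$ and with a root $a\ne0$. Then
\[
\norm{\frac B{z-a}}\le\frac{(D+1)\norm B}{\max(1,|a|)} .
\]
Moreover, $\norm u\norm R\le(2D+2)^{2q}\norm{uR}$ for all $u\in\cP_q$ and $R\in\cP_{q(d-1)}$.
\end{lemma}

\begin{proof}
Expand $1/(z-a)$ in powers of $a/z$ if $|a|\le1$, and in powers of $z/a$ otherwise. Each of the at most $D$ coefficients of the quotient is then bounded by $\sum_j|B_j|/\max(1,|a|)$, which gives the first claim. For the second, we may assume by continuity that $u=u_qz^{-q}\prod_a(z-a)$ with $2q$ nonzero roots. Apply the first claim $2q$ times to $uR$, and use $\norm u\le|u_q|\prod_a2\max(1,|a|)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

For $|z|=1$, the real and imaginary parts of $w_i(z)$ are jointly Gaussian with total variance at most one. The mean of $|w_i(z)|$ is a symmetric, concave, increasing function of the two eigenvalues of their covariance. Hence $\E|w_i(z)|\le\sqrt\pi/2$.

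Let $Y_i(z)=|w_i(z)|+0.01$, evaluated at initialization. Then $\E\int\prod_iY_i\le0.9^d$. By Markov's inequality, $\int\prod_iY_i\le0.95^d$ with probability at least $1-0.95^d$.

Consider the ball of radius $1/(100\sqrt p)$ around $\theta_0$. Throughout this ball $|w_i(z)|\le Y_i(z)$, so all coefficients of $P$ and of every $P/w_i$ are at most $100\cdot0.95^d$ in absolute value. For large $d$, it follows that $L\ge\frac14\norm{T-cP}^2\ge\frac15$ and $\norm{\nabla L}\le d^C0.95^d$ on the ball. Since $1.04^d(d^C0.95^d+e^{-d})\to0$, the first $1.04^d$ iterates do not leave the ball. \qed

\section{Proof of Theorem~\ref{thm:main}}

We use Theorem~\ref{thm:landscape} and Proposition~\ref{prop:init}, which are proved below. Let $B=d^C\ge d^3$ bound the first three derivatives of $L_N$ on $\Omega$, and set $\eta=B^{-2}$. This defines $C_1$. Let $M=d/\epsilon$, so that $\tau=e^{-M}$. We run $M^{O(1)}$ steps, and we call a quantity \emph{tiny} if it is at most $M^{O(1)}\tau$. For $d\ge d_0$, tiny quantities are much smaller than each of the inverse powers of $M$ that appear below.

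With probability at least $1-\delta/2$, the initial filters satisfy $1/d\le\norm{w_i}\le d$ for all $i$, and $|\ip TP|\ge d^{-C}\norm P$. We condition on such an initialization. If $C_2$ is large enough, the initial value $\varphi_0$ of $\varphi(P)$ then satisfies $|\varphi_0|\ge d^{-C}$.

\medskip\noindent\textbf{The iterates stay in $\Omega$:}
We show by induction that $|c|\le5/2$ and $1/(2d)\le\norm{w_i}\le2d$. The ball of radius $2d^{-3}$ around such a point lies in $\Omega$ and contains the next iterate. Therefore
\begin{equation}
\label{eq:descent}
L_N(\theta_{k+1})\le L_N(\theta_k)-\tfrac\eta2\norm{\nabla L_N(\theta_k)}^2+B\tau,
\qquad\text{and thus}\qquad
\eta\sum_k\norm{\nabla L_N(\theta_k)}^2\le2 .
\end{equation}
By scale invariance, $\nabla_{w_i}L_N$ is orthogonal to $w_i$; see also~\cite{ALL19,DH19}. Up to tiny terms, $\norm{w_i}^2$ is therefore nondecreasing and grows by at most $2\eta$ in total. Again up to a tiny term, the gain is updated to $(1-\eta)c+\eta\varphi(P)$, where $|\varphi|\le2$. This completes the induction.

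\medskip\noindent\textbf{The gain stays away from zero:}
The first step creates a margin over the zero output, similar to the deficiency margin of~\cite{ACGH19}. Indeed, $\norm{\nabla L_N(\theta_0)}=|\varphi_0|$, so~\eqref{eq:loss} and~\eqref{eq:descent} give, for all $k\ge1$,
\[
2|c|\ge L_0-L_N(\theta_k)\ge\eta\varphi_0^2/4 .
\]
Thus $|c|\ge d^{-\kappa}$ for a constant $\kappa$. We take $C_2$ large enough for Theorem~\ref{thm:landscape} to apply with this $\kappa$. Then there is a $\gamma=M^{-C}$ such that $\gamma(\theta_k)\ge\gamma$ whenever $k\ge1$ and $L_N(\theta_k)>\epsilon/2$.

\medskip\noindent\textbf{Progress:}
Divide the steps $k\ge1$ into blocks of length $s=\lceil10M/(\eta\gamma)\rceil$. Call a block \emph{bad} if it starts at a point $\theta_k$ with $L_N(\theta_k)>\epsilon/2$. We claim that a bad block contributes at least $M^{-C}$ to the sum in~\eqref{eq:descent}, with conditional probability at least $1/4$. This is clear if $\norm{\nabla L_N(\theta_k)}\ge\gamma$.

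Otherwise, $A=\nabla^2L_N(\theta_k)$ has smallest eigenvalue $-\lambda\le-\gamma$, with a unit eigenvector $u$. We use the coupling argument of Jin et al.~\cite{JNG21}. Consider two runs of the block that differ only in the sign of $\ip{\zeta_k}u$. Suppose that both stay within distance $\rho=1/(10\eta Bs)\le d^{-3}$ of $\theta_k$. After one step, their difference is $2\ip{\zeta_k}uu$. Each later step multiplies it by a matrix $I-\eta A-\eta E_j$ with $\norm{E_j}\le B\rho$.

We have $\norm{I-\eta A}=1+\eta\lambda$ and $(1+\eta B\rho)^s-1<1/2$. Hence the product of these matrices differs from $(I-\eta A)^{s-1}$ by at most $\frac12(1+\eta\lambda)^{s-1}$ in norm. The final difference thus has norm at least
\[
(1+\eta\lambda)^{s-1}|\ip{\zeta_k}u|\ge e^{4M}|\ip{\zeta_k}u| .
\]
This exceeds $2\rho$ if $|\ip{\zeta_k}u|\ge\tau^2$, an event of probability at least $1/2$. On this event, one of the two runs must therefore leave the ball of radius $\rho$. Since the runs have the same law, each leaves it with probability at least $1/4$. A run that leaves the ball has $\eta\sum\norm{\nabla L_N}\ge\rho/2$ over the block. By Cauchy--Schwarz, it has $\eta\sum\norm{\nabla L_N}^2\ge\rho^2/(4\eta s)\ge M^{-C}$. This proves the claim.

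By~\eqref{eq:descent}, the expected number of bad blocks is at most $8M^C$. With probability at least $1-\delta/2$, one of the first $\lceil16M^C/\delta\rceil$ blocks is therefore not bad. From then on, the loss increases only by a tiny amount, so it is at most $\epsilon$ at step $\lceil M^{C_2}\rceil$ if $C_2$ is large enough. \qed

\section{Proof of Theorem~\ref{thm:landscape}}

A nonzero partial derivative of $P$ of order at most three is a shift of $P$ divided by at most three of the filters. By Lemma~\ref{lem:division}, its norm on $\Omega$ is at most $d^C\norm P$. The $j$-th derivative of $\varphi$ at $P$ has norm at most $K\norm P^{-j}$ for $j\le3$. Part i now follows from~\eqref{eq:loss} and the chain rule, with a constant that does not depend on $\kappa$. The rest of this section proves part ii.

\subsection{Stationarity in terms of roots}

Let $U(z)=T(1/z)$, which equals $\bar T$ on the circle. Let $Y$ be the set of nonzero roots of $U$, and let $m=|Y|$. We assume that $q\ge m^2$ and $T\in\cP_q$.

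Both sides of the claimed inequality are continuous in $\theta$. We may therefore assume that each $w_i$ has a set $Z_i$ of $2q$ nonzero roots, and that the $D$ roots in $Z=\bigcup_iZ_i$ are distinct, off the unit circle, and outside $Y$.

Fix any $\gamma>\gamma(\theta)$. We write $\nu$ for any quantity of absolute value at most $d^C\gamma^{1/C}$, and $\nu'$ for any quantity of absolute value at most $d^C(\gamma^{1/C}+\xi)$. Set
\[
\Delta=T-G,\qquad r=\Sigma\Delta,\qquad F=G/\norm G .
\]
Our goal is to show that $\norm\Delta\le\nu$. Since $L_N\le K$ on $\Omega$, we may assume that $\gamma$, like $\xi$, is at most $d^{-C_0}$ for a constant $C_0$ of our choice. We choose $C_0$ so that $\xi\le D^{-2}$ and so that each of the finitely many bounds $\nu,\nu'$ below is at most $\min(\norm G^2,1/q)$. This is possible because $d^{-\kappa}/2\le\norm G\le6$.

Define $\ell(\psi)=\int\bar rG\psi$. For a direction $e=(e_1,\dots,e_d)$ with $e_i\in\cP_q$, let $\psi_e=\sum_ie_i/w_i$. Move the filters along $w_i+se_i$, and vary $c$ so that $c/\ip P{\Sigma P}^{1/2}$ stays constant. Along this curve, $G$ becomes $G\prod_i(1+se_i/w_i)$. By Lemma~\ref{lem:division}, $|c'(0)|\le d^C\norm e$ and $|c''(0)|\le d^C\norm e^2$. Differentiating~\eqref{eq:loss} once and twice gives
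\begin{equation}
\label{eq:stationary}
|\ell(\psi_e)|\le d^C\gamma\norm e,\qquad H(e,e)\ge-d^C\gamma\norm e^2,
\end{equation}
where $H$ is the symmetric bilinear form
\[
H(e,e')=\ip{G\psi_e}{\Sigma (G\psi_{e'})}-\sum_{i\ne j}\ell\Big(\frac{e_ie'_j}{w_iw_j}\Big).
\]
The first bound in~\eqref{eq:stationary} extends to complex $e$ by linearity. We call $\psi$ \emph{tangent} if $\psi=\psi_e$ for a possibly complex $e$ with $\norm e\le d^C$.

Let $\chi$ be the chordal metric on the Riemann sphere, and define $k_a$ by
\[
\chi(a,b)=\frac{|a-b|}{\sqrt{(1+|a|^2)(1+|b|^2)}},\qquad k_a(z)=\frac{z+a}{2(z-a)} .
\]
The functions $1$ and $k_a$, $a\in Z$, are tangent, and $\partial w_i/w_i=\sum_{a\in Z_i}k_a$. Direct computation gives
\begin{equation}
\label{eq:k}
|k_a(z)|\le\frac1{2\chi(a,z)},\qquad
k_ak_b=\frac14+k_b(a)\,(k_a-k_b),\qquad
k_a-k_b=\frac{(a-b)z}{(z-a)(z-b)} .
\end{equation}
A \emph{field} is a function $v$ on the Riemann sphere that satisfies $|v|\le K$, $|v(a)-v(b)|\le K\chi(a,b)$, and $v(\bar a)=\overline{v(a)}$. It defines a real direction $e^v$ by $e^v_i=w_i\sum_{a\in Z_i}v(a)k_a$. The constant field $v=1$ gives $e^1_i=\partial w_i$ and $G\psi_{e^1}=\partial G$.

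\subsection{Proof of part ii}

The proof uses four lemmas. The first says that the heat flow, whose velocity is $-\partial^2G$, does not decrease the loss by more than a negligible amount.

\begin{lemma}
\label{lem:heat}
For every field $v$, we have $\sum_{i\ne j}\ell\big(e^v_ie^v_j/(w_iw_j)\big)\ge-\nu$. In particular, $\ip r{\partial^2G}\ge-\nu$.
\end{lemma}

The second says that the frequency response is smooth, uniformly in $q$, $d$, and the gain.

\begin{lemma}
\label{lem:smooth}
$\norm F_*\le K$.
\end{lemma}

The last two give opposing bounds on how fast the residual oscillates. Let $t_0=\min_{|z|=1}|T(z)|$, so that $0<t_0\le1$.

\begin{lemma}
\label{lem:fast}
$\norm{\Delta F}\le Kq^{-1/6}\norm\Delta_*+\nu$.
\end{lemma}

\begin{lemma}
\label{lem:slow}
If $|G|\ge t_0/2$ on the circle, then $\norm\Delta_*\le K\norm\Delta+\nu$.
\end{lemma}

By Lemma~\ref{lem:smooth} and~\eqref{eq:sobolev}, both $\norm\Delta_*$ and $\norm{\Delta F}_*$ are at most $K$. Lemma~\ref{lem:fast} and~\eqref{eq:sobolev} then give
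\[
\norm{\Delta F}_\infty\le Kq^{-1/12}<t_0^2/24,
\]
provided that $q$ exceeds a constant that depends only on $T$. At some point of the circle $|F|\ge1$, and there $|\Delta|<t_0/2$. At no point can $|\Delta|$ equal $t_0/2$, since this would imply $|G|\ge t_0/2$, $|F|\ge t_0/12$, and $|\Delta F|\ge t_0^2/24$. By continuity, $|\Delta|<t_0/2$ on the whole circle. Thus $|G|\ge t_0/2$ and $|F|\ge t_0/12$ everywhere on it. Lemmas~\ref{lem:fast} and~\ref{lem:slow} now yield
\[
\frac{t_0}{12}\norm\Delta\le\norm{\Delta F}\le Kq^{-1/6}\norm\Delta+\nu .
\]
If $q$ is also large enough that $Kq^{-1/6}\le t_0/24$, then $\norm\Delta\le\nu$. These conditions on $q$ define $p_0$. Letting $\gamma$ decrease to $\gamma(\theta)$ concludes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:heat}}

Let $\phi_a=\frac12(v(a)k_a+v(\bar a)k_{\bar a})$. This function has real coefficients, and $e^v_i/w_i=\sum_{a\in Z_i}\phi_a$. It suffices to show that $\ell(\phi_a\phi_b)\ge-\nu$ for $a\in Z_i$ and $b\in Z_j$ with $i\ne j$.

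If both $\chi(a,b)$ and $\chi(a,\bar b)$ are at least $\sqrt\gamma$, then the product formula in~\eqref{eq:k} and the first bound in~\eqref{eq:stationary} give $|\ell(\phi_a\phi_b)|\le d^C\sqrt\gamma$.

Otherwise, since $\phi_b=\phi_{\bar b}$, we may assume that $\chi(a,b)<\sqrt\gamma$. Lemma~\ref{lem:division} and~\eqref{eq:k} give $\norm{Gk_a}\le d^C$ and $\norm{G(k_a-k_b)}\le d^C\chi(a,b)$. As $v$ is Lipschitz, $\norm{G(\phi_a-\phi_b)}\le d^C\sqrt\gamma$. Take the direction with $e_i=w_i\phi_a$, $e_j=-w_j\phi_b$, and all other entries zero. Then $H(e,e)=2\ell(\phi_a\phi_b)+\nu$, and the second bound in~\eqref{eq:stationary} gives $\ell(\phi_a\phi_b)\ge-\nu$.

For the last statement of the lemma, take $v=1$ and note that
\[
\frac{\partial^2G}G=\sum_i\frac{\partial^2w_i}{w_i}+\sum_{i\ne j}\frac{\partial w_i\,\partial w_j}{w_iw_j},
\]
where the first sum is tangent. \qed

\subsection{Proof of Lemma~\ref{lem:smooth}}

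Let $\Lambda(\psi)=\int UG\psi$ and $Q=\norm G(\norm G+\norm{\partial G})$. We have $\norm{r-(T-G)}\le K\xi$. Therefore Lemma~\ref{lem:heat} and~\eqref{eq:stationary} give
\begin{align}
\norm{\partial G}^2&\le\Lambda(\partial^2U/U)+\nu', \label{eq:a}\\
|\Lambda(\psi)|&\le\norm G\norm{G\psi}+\nu'\qquad\text{for tangent }\psi. \label{eq:b}
\end{align}
The roots of $U$ are simple, so $\partial U/U$ and $\partial^2U/U$ are fixed linear combinations of $1$ and the functions $k_t$, $t\in Y$. Let $\lambda$ be the vector with entries $\lambda_t=\Lambda(k_t)$, $t\in Y$. We will show that
\begin{equation}
\label{eq:goal}
\norm\lambda\le KQ+\nu' .
\end{equation}
Together with~\eqref{eq:a}, with~\eqref{eq:b} for $\psi=1$, and with $\nu'\le\norm G^2$, this gives $\norm{\partial G}^2\le KQ$, which implies the lemma. We may assume that $m\ge1$ and $\lambda\ne0$.

\medskip\noindent\textbf{A bound from the Hessian:}
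Let $e$ be a real direction with $\norm e\le d^C$ that is supported on one layer or comes from a field. In both cases $H(e,e)\le2\norm{G\psi_e}^2+\nu$, where the second case uses Lemma~\ref{lem:heat}. Apply the Cauchy--Schwarz inequality to the form $H+d^C\gamma I$, which is positive semidefinite by~\eqref{eq:stationary}. This gives $|H(e,e^1)|\le2\norm{G\psi_e}\norm{\partial G}+\nu$. By the product rule,
\[
H(e,e^1)=\ip{G\psi_e}{\Sigma\,\partial G}-\ip r{\partial(G\psi_e)}+\ell(\psi_{\partial e}).
\]
Moreover, $\ip T{\partial(G\psi_e)}=-\Lambda(\psi_e\,\partial U/U)$. For $\psi=\psi_e$ we obtain
\begin{equation}
\label{eq:c}
|\Lambda(\psi\,\partial U/U)|\le K\norm{G\psi}\norm{\partial G}+\nu' .
\end{equation}
By linearity, this also holds for complex directions supported on one layer.

\medskip\noindent\textbf{Reduction to interpolation:}
For such a $\psi$, define
\[
\tilde\psi=\psi\,\frac{\partial U}U-\sum_{t\in Y}\psi(t)k_t .
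\]
Both $\partial U/U$ and $k_t$ have residue $t$ at $t$, so $\tilde\psi$ has poles only where $\psi$ does. We will construct a $\psi$ for which~\eqref{eq:c} holds, $\tilde\psi$ is tangent, and
\begin{equation}
\label{eq:interp}
\norm{G\psi}\le K\norm G,\qquad \max_{t\in Y}|\psi(t)|\le K,\qquad \sum_{t\in Y}\lambda_t\psi(t)\ge\norm\lambda/K .
\end{equation}
Since $Y$ avoids the circle, it then follows that $\|G\tilde\psi\|\le K\norm G$. The identity $\sum_t\lambda_t\psi(t)=\Lambda(\psi\,\partial U/U)-\Lambda(\tilde\psi)$, together with~\eqref{eq:b} and~\eqref{eq:c}, then proves~\eqref{eq:goal}.

Write
\[
\sum_{t\in Y}\frac{\lambda_t}{\norm\lambda}k_a(t)=\frac{A(a)}{A_0(a)},\qquad A_0(a)=\prod_{t\in Y}(a-t).
\]
The polynomial $A$ has degree at most $m$. Its coefficients are real because $\lambda_{\bar t}=\bar\lambda_t$. It is the image of the unit vector $\lambda/\norm\lambda$ under a fixed injective linear map, so $1/K\le\norm A\le K$. Let $b_1,\dots,b_m$ be its roots on the Riemann sphere, counting $\infty$ if the degree is less than $m$. Factoring $A$ gives
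\begin{equation}
\label{eq:A}
\frac{|A(a)|^2}{(1+|a|^2)^m}\ge\frac1K\prod_{j=1}^m\chi(a,b_j)^2 .
\end{equation}
Set $\epsilon_0=4^{-4m}/20$. We distinguish two cases.

\medskip\noindent\textbf{Case 1:}
Suppose that at least half of the points of $Z$ have chordal distance at least $\epsilon_0$ from every $b_j$. Let
\[
v(a)=\frac{\overline{A(a)}A_0(a)}{(1+|a|^2)^m},\qquad\psi=\frac1D\sum_{a\in Z}v(a)k_a .
\]
The functions $\bar a^ja^k/(1+|a|^2)^m$ with $0\le j,k\le m$ are smooth on the Riemann sphere. Hence $v$ and $v/D$ are fields. By~\eqref{eq:k},
\[
\Big|\psi(z)-\frac{v(z)\,\partial G(z)}{D\,G(z)}\Big|\le\frac1D\sum_{a\in Z}|v(a)-v(z)|\,|k_a(z)|\le K .
\]
On the circle, this gives $\norm{G\psi}\le K\norm G$. At $t\in Y$, where $v$ vanishes, it gives $|\psi(t)|\le K$. Further, by~\eqref{eq:A},
\[
\sum_t\lambda_t\psi(t)=\frac{\norm\lambda}D\sum_{a\in Z}\frac{|A(a)|^2}{(1+|a|^2)^m}\ge\frac{\norm\lambda}K .
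\]
Finally, $\tilde\psi$ is a constant plus $\frac1D\sum_av(a)\frac{\partial U}U(a)\,k_a$. The coefficients $v(a)\frac{\partial U}U(a)$ are bounded by $K$, because $v$ is Lipschitz and vanishes on $Y$. Evaluating at $\infty$ shows that the constant is bounded as well. Thus $\tilde\psi$ is tangent.

\medskip\noindent\textbf{Case 2:}
Otherwise, at least $D/(2m)$ points of $Z$ lie within distance $\epsilon_0$ of a single point $b=b_j$. Some layer $i$ has at least $q/m\ge m$ of them as roots. Pick $m$ such roots $a_1,\dots,a_m$, and set
\[
W(z)=\prod_{j=1}^m\frac{z-a_j}{\sqrt{1+|a_j|^2}},\qquad R=\frac GW .
\]
We claim that $\norm R\le K\norm G$. At points $z$ of the circle with $\chi(z,b)\ge2\epsilon_0$, we have $|R|\le\epsilon_0^{-m}|G|$. Now let $z_0$ be any other point of the circle. The polynomial $z^{qd}R$ has at least $D/(2m)-m\ge D/(4m)$ roots within chordal distance $3\epsilon_0$ of $z_0$, and thus within Euclidean distance $10\epsilon_0$. Its degree is at most $D$, so it is bounded by $2^D\norm R_\infty$ on $|z-z_0|=1$. Dividing out these roots and applying the maximum principle gives
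\[
|R(z_0)|\le2^D(20\epsilon_0)^{D/(4m)}\norm R_\infty=2^{-D}\norm R_\infty\le\tfrac12\norm R .
\]
Hence $\norm R\le\epsilon_0^{-m}\norm G+\frac12\norm R$, which proves the claim.

Let $V$ be the polynomial of degree less than $m$ with $V(t)=W(t)\bar\lambda_t/\norm\lambda$ for $t\in Y$. Then $\norm V_\infty\le K$, and $\psi=V/W$ satisfies~\eqref{eq:interp}. Moreover, $\tilde\psi=\tilde V/W$ for a polynomial $\tilde V$ of degree at most $m$ with $\|\tilde V\|_\infty\le K$. By Lemma~\ref{lem:division}, both $\psi$ and $\tilde\psi$ come from complex directions of norm at most $d^C$ that are supported on layer $i$. \qed

\subsection{Proof of Lemma~\ref{lem:fast}}

Let $h(z)=r(1/z)F(z)$. Write $h=h^-+h_0+h^+$, where $h^+$ and $h^-$ collect the positive and negative powers. Expanding $k_a$ on the circle gives
\begin{equation}
\label{eq:cauchy}
\int hk_a=
\begin{cases}
h_0/2+h^+(a),&|a|<1,\\
-h_0/2-h^-(a),&|a|>1.
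\end{cases}
\end{equation}
Since $\int h\psi=\ell(\psi)/\norm G$, stationarity says that $h^+$ and $h^-$ nearly vanish at the roots of each layer.

Let $\pi_a(z)=\big|1-|a|^2\big|/|z-a|^2$, so that $\int\pi_a=1$. If a polynomial $g$ vanishes at distinct points $a_1,\dots,a_k$ of the open unit disk, then
\begin{equation}
\label{eq:carleson}
\int|g|^2\sum_j\pi_{a_j}\le\ip g{\partial g}.
\end{equation}
This is a special case of Carleson's formula~\cite{Car60}. To check it, write $g=Bg_1$ with $B=\prod_j\frac{z-a_j}{1-\bar a_jz}$. On the circle, $|B|=1$ and $\partial B/B=\sum_j\pi_{a_j}$. The right side of~\eqref{eq:carleson} therefore exceeds the left by $\ip{g_1}{\partial g_1}\ge0$.

Fix a layer $i$. By~\eqref{eq:stationary} and Lemma~\ref{lem:division}, the orthogonal projection of $r$ onto $(G/w_i)\cP_q$ has norm at most $\nu$. Subtracting it from $r$ changes $h$ by at most $\nu$ in the norm $\norm\cdot_*$. After this change, $h_0$ and the integrals~\eqref{eq:cauchy} for $a\in Z_i$ are exactly zero. We can thus apply~\eqref{eq:carleson} to the modified $h^+(z)$ and $h^-(1/z)$. We undo the change, sum over the $d$ layers, and divide by $D=2qd$. With
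\[
\alpha=\frac1D\sum_{a\in Z,\,|a|<1}\pi_a,\qquad\beta=\frac1D\sum_{a\in Z,\,|a|>1}\pi_a,
\]
this gives $\int(|h^+|^2\alpha+|h^-|^2\beta)\le\norm h_*^2/(2q)+\nu$. By Lemma~\ref{lem:smooth} and~\eqref{eq:sobolev}, $\norm h_*\le K\norm r_*$. Since $h_0=\nu$, we get
\begin{equation}
\label{eq:min}
\int|h|^2\min(\alpha,\beta)\le\frac Kq\norm r_*^2+\nu .
\end{equation}

The weight $\min(\alpha,\beta)$ could be small on most of the circle. To deal with this, let $a^*=\bar a$ if $|a|<1$ and $a^*=1/a$ otherwise, and define
\[
\Phi(z)=\frac1D\sum_{a\in Z}\frac{1+a^*z}{1-a^*z} .
\]
This function is analytic with positive real part on the closed unit disk, and $\Phi(0)=1$. Hence
\begin{equation}
\label{eq:phi}
\int|\Phi|^{-1/2}\le\sqrt2\int\Re\Phi^{-1/2}=\sqrt2 .
\end{equation}
On the circle, $2k_a$ is the complex conjugate of the corresponding summand of $\Phi$ if $|a|<1$, and its negative if $|a|>1$. Therefore
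\[
\Re\Phi=\alpha+\beta,\qquad\frac{2\,\partial F}{DF}=\alpha-\beta-i\Im\Phi .
\]
It follows that $|\Phi|\le2\min(\alpha,\beta)+4|\partial F|/(D|F|)$. By~\eqref{eq:min} and Lemma~\ref{lem:smooth},
\[
\int|h|^2|\Phi|\le\frac Kq\norm r_*^2+\frac4D\norm r_\infty^2\norm{\partial F}+\nu\le\frac Kq\norm r_*^2+\nu .
\]
H\"older's inequality and~\eqref{eq:phi} now give
\[
\norm h^2\le\norm h_\infty^{4/3}\Big(\int|h|^2|\Phi|\Big)^{1/3}\Big(\int|\Phi|^{-1/2}\Big)^{2/3}\le Kq^{-1/3}\norm r_*^2+\nu .
\]
Finally, $\norm h=\norm{rF}$, $\norm F_\infty\le K$, and $\norm{r-\Delta}_*\le D\xi\norm\Delta\le\norm\Delta/q$. This proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:slow}}

We keep the function $h$ from the previous proof and note that $\norm h\le K\norm\Delta$. By~\eqref{eq:stationary} and~\eqref{eq:cauchy}, $h^+(a)=\nu$ for all $a\in Z$ in the unit disk. We transfer this information to the roots of $T$.

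Since $h^+(0)=0$, the residue theorem gives, for $0\le j\le m$,
\[
\int z^jh^+\frac{\partial G}G=\sum_{a\in Z,\,|a|<1}a^jh^+(a)=\nu,
\qquad
\int z^jh^+\frac{\partial T}T=\sum_{T(t)=0,\ 0<|t|<1}t^jh^+(t).
\]
The difference $\partial T/T-\partial G/G=(T\,\partial\Delta-\Delta\,\partial T)/(TG)$ has norm at most $K\norm\Delta_*$. Inverting a fixed Vandermonde matrix, we find
\[
|h^+(t)|\le K\norm\Delta\norm\Delta_*+\nu
\]
at every nonzero root $t$ of $T$ inside the disk. After substituting $1/z$ for $z$, the same argument bounds $|h^-(t)|$ at the roots outside the disk.

The function $\partial^2T/T$ is a fixed linear combination of $1$ and the $k_t$ for these roots. Using $T=G+\Delta$ and~\eqref{eq:cauchy}, we get
\[
\ip r{\partial^2T}=\norm G\int h\,\frac{\partial^2T}T+\int\bar r\Delta\,\frac{\partial^2T}T\le K\norm\Delta\norm\Delta_*+\nu .
\]
By Lemma~\ref{lem:heat} and $\xi\le D^{-2}$,
\[
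\norm{\partial\Delta}^2-\norm\Delta^2\le\ip r{\partial^2\Delta}\le\ip r{\partial^2T}+\nu .
\]
Hence $\norm\Delta_*^2\le K\norm\Delta\norm\Delta_*+\nu$, which implies the lemma. \qed

\section{Proof of Proposition~\ref{prop:init}}

By scaling, we may assume that the entries have variance $1/p$. In this section we write $\hat w(\omega)=w(e^{i\omega})$ for complex $\omega$, and set
\[
\lambda=\log d,\qquad b=\sqrt{\lambda/d},\qquad \omega_k=\pi k/p\quad(1\le k\le p-1).
\]
The symbol $\kappa$ now denotes a small positive constant that may change from line to line. A quantity is \emph{negligible} if it is at most $e^{-\kappa\lambda^3}$ for large $d$. We discard a bounded number of events, each of which has probability $o(1)$ or a probability that can be made arbitrarily small by enlarging a constant.

\subsection{The pass band}

For real $\omega$, the real and imaginary parts of $\hat w(\omega)$ are independent Gaussians with variances $(1\pm\rho)/2$, where $\rho=\sin(p\omega)/(p\sin\omega)$. For $s_1,s_2\ge0$, the average of $\log|s_1\cos\phi+is_2\sin\phi|$ over $\phi$ is $\log\frac{s_1+s_2}2$. Therefore $\mu(\omega)=\E\log|\hat w(\omega)|$ satisfies
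\[
\mu(\omega)=\mu_*+\frac12\log\frac{1+\sqrt{1-\rho^2}}2\le\mu_*-\kappa\min_k(\omega-\omega_k)^2\qquad(0\le\omega\le\pi),
\]
where $\mu_*$ is the common value of $\mu$ at the points $\omega_k$.

For complex $\omega$ near $\omega_k$, the covariance of the real and imaginary parts of $\hat w(\omega)$ is nonsingular, so $\mu$ is smooth there. Reversing a filter preserves its law, so $\mu$ is even in $\Im\omega$. Thus there is an $\epsilon_1>0$ such that, for $|\zeta|\le3\epsilon_1$, the variable $X=\log|\hat w(\omega_k+\zeta)/\hat w(\omega_k)|$ satisfies
\[
\E X\le-\kappa(\Re\zeta)^2+C(\Im\zeta)^2 .
\]
Nonsingularity also gives, in the same range,
\begin{equation}
\label{eq:smallball}
\Prob\big(|\hat w(\omega_k+\zeta)|\le t\norm w\big)\le Ct^2 .
\end{equation}
Since $|\hat w(\omega_k+\zeta)-\hat w(\omega_k)|\le C|\zeta|\norm w$, it follows that $\Prob(e^{|X|}-1>y)\le C|\zeta|^2/y^2$. Integrating this tail gives $\E[X^2e^{|X|/2}]\le C|\zeta|^2\log(e/|\zeta|)$. For $0<s\le1/2$ we conclude that
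\[
\log\E e^{sX}\le s\,\E X+Cs^2|\zeta|^2\log(e/|\zeta|).
\]

Let $\Xi_k(u)=\hat P(\omega_k+bu)/\hat P(\omega_k)$, and take $s=s_0/\lambda$ with a small constant $s_0$. Then $dsb^2=s_0$, and independence of the layers gives
\[
\E|\Xi_k(u)|^s\le Ce^{-\kappa(\Re u)^2}\qquad\text{for }|\Re u|\le2\epsilon_1/b,\ |\Im u|\le2 .
\]
By Markov's inequality, the integral of $|\Xi_k(u)|^se^{\kappa(\Re u)^2/2}$ over this rectangle is at most $C$ outside a discarded event. Since $|\Xi_k|^s$ is subharmonic, it is bounded by its averages over unit disks. Raising the resulting bound to the power $1/s$ yields
\begin{equation}
\label{eq:envelope}
|\Xi_k(u)|\le d^{\,C-\kappa(\Re u)^2}\qquad\text{for }|\Re u|\le\epsilon_1/b,\ |\Im u|\le1 .
\end{equation}

Let $\omega_*$ be the point $\omega_k$ at which $|\hat P|$ is largest, and let $\Xi$ be the corresponding $\Xi_k$. For $k\ne k'$, the variable $\log|\hat P(\omega_k)/\hat P(\omega_{k'})|$ is a sum of i.i.d.\ centered terms with positive finite variance. By the central limit theorem, $|\hat P(\omega_k)|\le e^{-d^{1/3}}|\hat P(\omega_*)|$ for all $\omega_k\ne\omega_*$, with probability $1-o(1)$.

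Let $\mathcal F$ be the set of points of $[0,\pi]$ at distance at least $\epsilon_1$ from all $\omega_k$. For a small constant $s'>0$, we have $\E|\hat w(\omega)|^{s'}\le e^{s'\mu_*-\kappa}$ on $\mathcal F$. By the law of large numbers, $|\hat P(\omega_*)|\ge e^{d\mu_*-o(d)}$. Markov's inequality then gives, with probability $1-o(1)$,
\[
\int_{\mathcal F}|\hat P|\,d\omega\le\norm P_\infty^{1-s'}\int_{\mathcal F}|\hat P|^{s'}d\omega\le e^{-\kappa d}\norm P_\infty .
\]
We combine this with~\eqref{eq:envelope} and $\norm P_\infty\le(D+1)\int|P|$ to obtain
\begin{equation}
\label{eq:window}
\norm P_\infty\le d^C|\hat P(\omega_*)|,\qquad
\int_{\omega\in[0,\pi],\ |\omega-\omega_*|>b\lambda}\frac{|\hat P(\omega)|}{|\hat P(\omega_*)|}\,d\omega\ \text{ is negligible}.
\end{equation}
Since $\norm P_\infty^2\le(D+1)\norm P^2$, this proves part i.

\subsection{The impulse response}

The correlation with $T$ is an oscillatory integral over the pass band, and we need to rule out nearly exact cancellation. Consider the entire function
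\[
g(\beta)=\int_{-\lambda}^\lambda\Xi(u)e^{i\lambda\beta u}\,du .
\]
By~\eqref{eq:envelope}, $|g(\beta)|\le d^{C(1+|\beta|^2)}$. For a constant $B\ge1$,
\[
\frac\lambda2\int_{-B}^Bg(\beta)\,d\beta=\int_{-\lambda}^\lambda\Xi(u)\frac{\sin(\lambda Bu)}u\,du=\pi+O(d^{C-B}),
\]
where $C$ does not depend on $B$. For the last equality, write the sine as two exponentials and move their contours to $\Im u=\pm1$. The residue contributes $\pi\Xi(0)=\pi$, and the vertical sides are negligible by~\eqref{eq:envelope}. For large $B$, there is therefore a $\beta_0\in[-B,B]$ with $|g(\beta_0)|\ge1/(B\lambda)$. We fix such a $B$, large enough also for~\eqref{eq:betabound} below.

By Jensen's formula, $g$ has at most $C\lambda$ zeros $\beta_j$, $j\ge1$, within distance $8B$ of $\beta_0$. Let $g_0=g/\prod_j(\beta-\beta_j)$. This function has no zeros in that disk. It satisfies $|g_0(\beta_0)|\ge d^{-C}$, and $|g_0|\le d^C$ by the maximum principle on the circle of radius $16B$. By Harnack's inequality, $\log|g_0|$ and its gradient are $O(\lambda)$ within distance $4B$ of $\beta_0$.

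Call $\beta\in[-B,B]$ \emph{good} if
\[
\min_j|\beta-\beta_j|\ge\lambda^{-2}\qquad\text{and}\qquad\sum_j\log_+\frac1{|\beta-\beta_j|}\le C\lambda .
\]
On the disk of radius $\lambda^{-3}$ around a good $\beta$, the factorization gives $|g|\le C|g(\beta)|$. Using also Cauchy's estimates, we see that a good $\beta$ satisfies
\begin{equation}
\label{eq:good}
|g(\beta)|\ge d^{-C},\qquad|g^{(l)}(\beta)|\le C\,l!\,\lambda^{3l}|g(\beta)|\quad(l\ge1).
\end{equation}

\subsection{Reversing a random set of layers}

Replacing $w_i(z)$ by $w_i(1/z)$ changes neither the law of the network nor $|\hat P|$ on the real line. We show that random reversals move the impulse response to a good position.

Call layer $i$ \emph{regular} if $|\hat w_i(\omega_k)|\ge d^{-1/20}\norm{w_i}$ for all $k$. This property is invariant under reversal. Reverse each regular layer independently with probability $1/2$, and let $P_1$ be the new product. Then $P_1$ has the same law as $P$.

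For a regular layer, write $\hat w_i(-\omega)/\hat w_i(\omega)=e^{i\vartheta_i(\omega)}$. The function $\vartheta_i$ is analytic on a disk of radius $\kappa d^{-1/20}$ around each $\omega_k$, and there $|\vartheta_i^{(l)}|\le Cd^{l/20}$ for $l=1,2,3$. For the other layers, set $\vartheta_i=0$. The derivatives of $\vartheta_i$ change sign under reversal, so they have mean zero. Near the points $\omega_k$ we have $\hat P_1=\hat Pe^{i\Theta}$, where $\Theta$ is the sum of the $\vartheta_i$ over the reversed layers.

We claim that
\begin{equation}
\label{eq:variance}
\kappa\lambda\le\E\,\vartheta_i'(\omega_k)^2\le C\lambda .
\end{equation}
For a regular layer, $\vartheta_i'=-2\Im(\hat w_i'/\hat w_i)$ on the real line. By~\eqref{eq:smallball}, $\Prob(|\vartheta_i'(\omega_k)|>y)\le C/y^2$, which gives the upper bound. For the lower bound, let $C\le y\le\kappa d^{1/20}$ and consider the event that
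\begin{itemize}
\item $w_i$ lies in a small fixed ball around the filter with response $\cos\omega-\cos\omega_k$, and
\item $\hat w_i(\omega_k)$ has modulus in $[1/y,2/y)$ and argument in $[\pi/4,3\pi/4]$.
\end{itemize}
This event has probability at least $\kappa/y^2$. On it, the layer is regular and $|\vartheta_i'(\omega_k)|\ge\kappa y$. Summing over dyadic $y$ proves~\eqref{eq:variance}.

By Chebyshev's inequality, outside a discarded event we have, for all $k$,
\begin{equation}
\label{eq:betabound}
\sum_i\vartheta_i'(\omega_k)^2\ge\kappa d\lambda,\qquad|\Theta'(\omega_k)|\le B\sqrt{d\lambda},\qquad|\Theta''(\omega_k)|\le d^{7/10}.
\end{equation}
Let $\beta=\Theta'(\omega_*)/\sqrt{d\lambda}$, and condition on the original layers, which determine $g$. Then $\beta$ is a sum of independent terms of size $O(d^{-9/20})$, with total variance at least $\kappa$. By the Berry--Esseen theorem, it lies in a given interval of length $t\ge\lambda^{-2}$ with probability at most $Ct$. Consequently, $\min_j|\beta-\beta_j|<\lambda^{-2}$ has probability $O(1/\lambda)$, and each $\log_+(1/\max(|\beta-\beta_j|,\lambda^{-2}))$ has bounded mean. By Markov's inequality, $\beta$ is good outside a discarded event.

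Write $\Theta(\omega_*+bu)=\Theta(\omega_*)+\lambda\beta u+\mathcal E(u)$. By~\eqref{eq:betabound} and $|\Theta'''|\le Cd^{23/20}$, the remainder $\mathcal E$ is bounded for $|bu|\le d^{-2/5}$, and in particular for $|u|\le d^{1/11}$. Fix $j\in\{0,1\}$ and let
\[
\Gamma(\omega)=e^{ij\omega}\,\hat T(-\omega),\qquad\Psi(u)=\Gamma(\omega_*+bu)e^{i\mathcal E(u)}=\sum_{l\ge0}\Psi_lu^l .
\]
Then $\Psi_0=\Gamma(\omega_*)$ and $|\Psi_l|\le Cd^{-l/11}$. For a large enough constant $J$, the bounds~\eqref{eq:good} give
\[
\int_{-\lambda}^\lambda\Xi(u)\Psi(u)e^{i\lambda\beta u}du=\sum_{l<J}\Psi_l\frac{g^{(l)}(\beta)}{(i\lambda)^l}+O(d^{C-J/12})=g(\beta)\big(\Gamma(\omega_*)+o(1)\big).
\]
Together with~\eqref{eq:window}, this shows that
\[
\pi\ip T{z^jP_1}=\Re\int_0^\pi\Gamma\hat P_1\,d\omega=\Re\Big[A\big(e^{ij\omega_*}+o(1)\big)\Big],
\qquad A=b\,\hat P_1(\omega_*)\,g(\beta)\,\hat T(-\omega_*),
\]
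where $|A|\ge d^{-C}\norm{P_1}$. Since $\sin\omega_*\ge\sin(\pi/p)$, the real parts for $j=0$ and $j=1$ cannot both be small compared with $|A|$. As $P_1$ has the law of $P$, we have shown that
\[
\max_{j\in\{0,1\}}\big|\ip T{z^jP}\big|\ge d^{-C}\norm P
\]
with probability arbitrarily close to one.

Finally, add one more independent layer $w$. Given $P$, the variable $\ip T{wP}$ is a centered Gaussian with variance $\frac1p\sum_{|j|\le q}\ip T{z^jP}^2$. Moreover, $\norm{wP}\le\sqrt p\norm w\norm P$. Hence $|\ip T{wP}|\ge d^{-C}\norm{wP}$ outside a discarded event. This proves part ii for depth $d+1$, and thus for all large depths. \qed

\end{document}
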